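\documentclass[reqno]{amsart}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\title[Uniqueness by time averaging]
{Uniqueness for the Schr\"odinger equation with an inverse square potential in dimension $n\ge 2$: a short proof by time averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Schr\"odinger equation, inverse square potential, unique continuation, time averaging}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a uniqueness theorem of Chorfi. On a domain of $\mathbb R^n$ with $n\ge2$, a solution in $C([0,T];L^2)$ of the Schr\"odinger equation with an inverse square potential is zero if it vanishes on a fixed nonempty open set for all times. No boundary condition is imposed. The proof averages the solution repeatedly in time: up to a small error, each averaging contracts a weighted norm. The only estimate needed is an inequality for the Laplacian, which we prove by integration by parts. The theorem was also stated for $n=1$ and coupling constants $\lambda<1/4$. In that case, for distributional solutions with a locally integrable potential term, we show that it is true for $0\le\lambda<1/4$ and false for $\lambda<0$.
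\end{abstract}

\maketitle

\section{Introduction and main results}

A quantum particle attracted or repelled by a point is often modeled by a Schr\"odinger equation whose potential is unbounded near that point. The inverse square potential $\lambda/|x|^2$ is a borderline example, since it scales like the Laplacian. A basic question in control theory and inverse problems is whether the wave function is determined by its values in a small region.

To fix the setting, let $n\ge1$ and $T>0$. Let $\Omega\subset\mathbb R^n$ be a domain (a connected open set) with $0\in\Omega$, and put $Q:=(0,T)\times\Omega$. We study the equation
\begin{equation}\label{eq:S}
\ii\partial_t u-\Delta u-\frac{\lambda}{|x|^2}u=0,\qquad (t,x)\in Q,
\end{equation}
with no boundary condition. Chorfi \cite[Theorem 1.1]{Ch} stated that a solution $u\in C([0,T];L^2(\Omega))$ which vanishes in $(0,T)\times\omega$, for some nonempty open set $\omega\subset\Omega$, vanishes in $Q$. There $\Omega$ is bounded and of class $C^2$, and $\lambda<(n-2)^2/4$.

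The proof in \cite{Ch} follows Imanuvilov and Yamamoto \cite{IY}, who treated bounded coefficients. An integral transform turns $u$ into a solution of an elliptic equation in $n+1$ variables. This approach relies on two substantial results: the existence of smooth controlled trajectories for the one-dimensional Schr\"odinger equation \cite{MRR}, which supplies the kernel, and the unique continuation theorem for elliptic operators.

For $n\ge2$, the result can also be deduced from general theorems applied in $\Omega\setminus\{0\}$. The potential is analytic there, so one may invoke Holmgren's theorem \cite[Section 8.6]{Ho}. The work then lies in that theorem, whose usual proof combines the Cauchy--Kovalevskaya theorem with duality and a deformation of hypersurfaces. For time-independent coefficients that are not analytic, uniqueness from an open set goes back to Masuda \cite{Ma}. Robbiano \cite{Ro} and Tataru \cite{Ta} developed the method of combining Carleman estimates with a Gaussian regularization in time. By this method, Filippas, Laurent and L\'eautaud \cite[Theorem 1.5]{FLL} have treated $L^2_{\rm loc}$ solutions, with potentials that are locally bounded in space and of Gevrey class $2$ in time.

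Our aim is a complete proof that uses none of these results. The key observation is that the average
\[
\frac1h\int_t^{t+h}u(\sigma)\,d\sigma
\]
is again a solution, and its time derivative is a difference quotient of $u$. Away from the origin, its Laplacian is therefore at most of order $1/h$ times the size of $u$, in every weighted $L^2$ norm. On the other hand, an elementary Carleman inequality for the Laplacian, with parameter $N$, gains a factor $N^{3/2}$. With $h=N^{-5/4}$, averaging thus shrinks the weighted norm by a factor $O(N^{-1/4})$, up to a small error. After $N$ averagings the result is close to zero. It is also close to $u$, because $Nh\to0$.

The ingredients are classical. Carleman weights that are convex in $\log|x|$ appear, for instance, in H\"ormander \cite{Ho83} and Jerison \cite{Je}. Repeated averaging is the standard way to build cutoff functions with controlled derivatives \cite[Sections 1.3 and 1.4]{Ho}. The principle of regularizing in time in order to use an elliptic estimate comes from \cite{Ro,Ta,FLL}. What we add is the contraction argument. It needs no control problem, additional variable, analytic or Gevrey functions, or Carleman estimate in space-time.

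The main result is the following.

\begin{theorem}\label{thm:main}
Let $\omega\subset\Omega$ be nonempty and open, and let $u\in C([0,T];L^2(\Omega))$. Assume one of the following:
\begin{enumerate}
\item[(a)] $n\ge2$, $\lambda\in\mathbb C$, and \eqref{eq:S} holds in the sense of distributions in $(0,T)\times(\Omega\setminus\{0\})$;
\item[(b)] $n=1$, $0\le\lambda<1/4$, $\lambda u/x^2\in L^1_{\rm loc}(Q)$, and \eqref{eq:S} holds in the sense of distributions in $Q$.
\end{enumerate}
If $u=0$ in $(0,T)\times\omega$, then $u=0$ in $Q$.
\end{theorem}

Distributional, variational and semigroup solutions all satisfy the equation away from the origin, so (a) contains \cite[Theorem 1.1]{Ch} for every $n\ge2$. The only parameters allowed in \cite{Ch} and omitted above are $n=1$, $\lambda<0$. \emph{For these the statement is false}; see Remark \ref{rem:counter}. In case (b) with $\lambda>0$, it holds for a degenerate reason: the only solution in that class is zero.

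Case (a) follows at once from the next statement. It is a special case of \cite[Theorem 1.5]{FLL}, and we prove it from scratch.

\begin{theorem}\label{thm:V}
Let $G\subset\mathbb R^n$, $n\ge1$, be a domain, and let $V\in L^\infty_{\rm loc}(G;\mathbb C)$ be independent of time. Let $u\in C([0,T];L^2_{\rm loc}(G))$ satisfy
\begin{equation}\label{eq:V}
\ii\partial_tu-\Delta u-V(x)u=0
\end{equation}
in the sense of distributions in $(0,T)\times G$. If $u=0$ in $(0,T)\times\omega$ for some nonempty open set $\omega\subset G$, then $u=0$ in $(0,T)\times G$.
\end{theorem}

Section \ref{sec:2} contains the inequality for the Laplacian. In Section \ref{sec:3} we give the averaging argument, deduce Theorem \ref{thm:V} and Theorem \ref{thm:main}(a), and then treat dimension one.

\section{A weighted estimate for the Laplacian}\label{sec:2}

\subsection*{Notations}
Functions are complex valued. We write $B(x,r)$ for the open ball of $\mathbb R^n$ with center $x$ and radius $r$, and $B_r:=B(0,r)$. The norm of $L^2(B_2)$ is denoted by $\|\cdot\|$. We use the weight
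\[
\varphi(x):=\tfrac12(\log|x|-2)^2-2,\qquad 0<|x|<2.
\]
It decreases with $|x|$ and vanishes for $|x|=1$. We fix $\chi\in C_0^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ in $B_1$. For $\tau>0$ and $f\in L^2(B_2)$ vanishing near $0$, we set
\[
\|f\|_\tau:=\|e^{\tau\varphi}\chi f\|.
\]
Since $\varphi\ge0$ in $B_1$, we have $\|f\|_{L^2(B_1)}\le\|f\|_\tau$.

\begin{proposition}\label{prop:carl}
There is a constant $C$, depending only on $\chi$, such that
\begin{equation}\label{eq:carl}
\tau^{3/2}\|f\|_\tau\le C\big(\|\Delta f\|_\tau+\|\Delta f\|+\|f\|\big)
\end{equation}
for all $\tau>0$ and all $f\in L^2(B_2)$ which vanish near $0$ and satisfy $\Delta f\in L^2(B_2)$.
\end{proposition}

\begin{proof}
We prove \eqref{eq:carl} with all norms taken over $\supp\chi$. By mollification, we may then assume that $f$ is smooth. Put $F:=\chi f$ and write $x=e^{s+2}\theta$ with $\theta\in\mathbb S^{n-1}$. Then $\varphi=s^2/2-2$, $dx=|x|^n\,ds\,d\theta$, and $s<-1$ in $B_2$. Set
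\[
z:=|x|^{\frac{n-2}2}e^{\tau\varphi}F,\qquad H:=\Delta_{\mathbb S^{n-1}}-\tfrac{(n-2)^2}4,\qquad D:=2s\partial_s+1,
\]
where $\Delta_{\mathbb S^0}=0$. From $|x|^2\Delta=(\partial_s+\frac{n-2}2)^2+H$ we get
\[
|x|^{\frac{n+2}2}e^{\tau\varphi}\Delta F=(\partial_s-\tau s)^2z+Hz=(\partial_s^2z+\tau^2s^2z+Hz)-\tau Dz .
\]
In $L^2(ds\,d\theta)$, the symmetric operator $H$ commutes with the skew-symmetric operator $D$, so $\re\langle Hz,Dz\rangle=0$. Integration by parts in $s$ gives
\begin{align*}
2\re\langle\partial_s^2z,Dz\rangle&=\iint\big(2s\,\partial_s|\partial_sz|^2-2|\partial_sz|^2\big)\,ds\,d\theta=-4\iint|\partial_sz|^2\,ds\,d\theta,\\
2\re\langle s^2z,Dz\rangle&=\iint\big(2s^3\partial_s|z|^2+2s^2|z|^2\big)\,ds\,d\theta=-4\iint s^2|z|^2\,ds\,d\theta.
\end{align*}
Since $|a-b|^2\ge-2\re(a\bar b)$ and $s^2\ge1$, it follows that
\[
\int|x|^2e^{2\tau\varphi}|\Delta F|^2\,dx\ge4\tau^3\iint|z|^2\,ds\,d\theta=4\tau^3\int|x|^{-2}e^{2\tau\varphi}|F|^2\,dx.
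\]
Now $|x|<2$, and the derivatives of $\chi$ vanish where $\varphi>0$. Hence
\[
\tau^{3/2}\|f\|_\tau\le2\|e^{\tau\varphi}\Delta F\|\le2\|\Delta f\|_\tau+2\|f\Delta\chi\|+4\|\nabla\chi\cdot\nabla f\|.
\]
To bound the last term, integrate the identity $|\nabla f|^2=\frac12\Delta|f|^2-\re(\bar f\Delta f)$ against $q:=|\nabla\chi|^2\in C_0^\infty(B_2)$:
\[
\|\nabla\chi\cdot\nabla f\|^2\le\frac12\int|f|^2\Delta q\,dx-\re\int q\bar f\Delta f\,dx\le C\big(\|f\|+\|\Delta f\|\big)^2.\qedhere
\]
\end{proof}

\section{Uniqueness for the Schr\"odinger equation}\label{sec:3}

\subsection{Uniqueness by time averaging}
We first pass from a small ball to a ball of fixed size.

\begin{proposition}\label{prop:loc}
Let $V\in L^\infty(B_2)$, and let $u\in C([0,T];L^2(B_2))$ satisfy \eqref{eq:V} in the sense of distributions in $(0,T)\times B_2$. If $u=0$ in $(0,T)\times B_r$ for some $r\in(0,1)$, then $u=0$ in $(0,T)\times B_1$.
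\end{proposition}

\begin{proof}
We may assume that $\|u(t)\|\le1$ for all $t$. Let $N$ be a large integer, and put $\tau:=N$ and $h:=N^{-5/4}$. Define $u_0:=u$ and, for $0\le k<N$,
\begin{equation}\label{eq:avg}
u_{k+1}(t):=\frac1h\int_t^{t+h}u_k(\sigma)\,d\sigma,\qquad 0<t<T-(k+1)h.
\end{equation}
Then $u_N(t)$ is an average of the values of $u$ on $[t,t+Nh]$. Since $Nh\to0$ and $u$ is continuous,
\begin{equation}\label{eq:conv}
u_N(t)\to u(t)\quad\text{in $L^2$ as $N\to\infty$, for each }t\in(0,T).
\end{equation}
Each $u_k(t)$ vanishes in $B_r$ and satisfies $\|u_k(t)\|\le1$. Each $u_k$ solves \eqref{eq:V}, because this equation is invariant under time translations. Therefore
\begin{equation}\label{eq:lap}
\Delta u_{k+1}(t)=\frac{\ii}{h}\big(u_k(t+h)-u_k(t)\big)-Vu_{k+1}(t).
\end{equation}
This holds for every $t$, as both sides are continuous in $t$ with values in distributions.

Set $m_k:=\sup_t\|u_k(t)\|_\tau$ and $L:=2/h+\|V\|_{L^\infty}\ge1$. By \eqref{eq:avg} we have $\|u_{k+1}(t)\|_\tau\le m_k$, so \eqref{eq:lap} gives
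\[
\|\Delta u_{k+1}(t)\|_\tau\le Lm_k,\qquad\|\Delta u_{k+1}(t)\|\le L.
\]
Proposition \ref{prop:carl}, applied to $f=u_{k+1}(t)$, now yields
\begin{equation}\label{eq:contr}
m_{k+1}\le\varepsilon\,(m_k+1),\qquad\text{where }\varepsilon:=2CLN^{-3/2}=O(N^{-1/4}).
\end{equation}
Moreover $m_0\le e^{aN}$, where $a$ is the value of $\varphi$ on $|x|=r$. For large $N$ we have $\varepsilon\le1/2$, and iterating \eqref{eq:contr} gives
\[
\|u_N(t)\|_{L^2(B_1)}\le m_N\le(\varepsilon e^a)^N+2\varepsilon\longrightarrow0\qquad\text{as }N\to\infty.
\]
By \eqref{eq:conv}, $u(t)=0$ in $B_1$ for every $t\in(0,T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:V}]
Let $Z$ be the largest open subset of $G$ such that $u=0$ in $(0,T)\times Z$. It contains $\omega$. Given $x_*\in G\cap\overline Z$, choose $R>0$ with $\overline{B(x_*,3R)}\subset G$, and then $x_0\in Z$ with $|x_0-x_*|<R$. Proposition \ref{prop:loc} applies to $u(R^2t,x_0+Rx)$, with potential $R^2V(x_0+Rx)$ and final time $T/R^2$. It shows that $B(x_0,R)\subset Z$, so $x_*\in Z$. Thus $Z$ is closed in the connected set $G$, and $Z=G$.
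\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, case \textup{(a)}]
Since $n\ge2$, the set $G=\Omega\setminus\{0\}$ is connected. The potential $\lambda/|x|^2$ is locally bounded in $G$, and $\omega\setminus\{0\}$ is nonempty and open. Theorem \ref{thm:V} gives $u=0$ in $(0,T)\times G$, hence almost everywhere in $Q$.
\end{proof}

\subsection{The one-dimensional case}
The proof for $n\ge2$ is complete. When $n=1$, the origin disconnects $\Omega$, and uniqueness depends on how the equation is understood there. This phenomenon is known for parabolic equations; see Morancey \cite{Mo} and Lissy and Lourme \cite{LL}. For $\lambda<1/4$ we put
\[
\gamma:=\tfrac12+\sqrt{\tfrac14-\lambda},\qquad\text{so that}\quad\gamma(1-\gamma)=\lambda.
\]

\begin{remark}\label{rem:counter}
Let $\Omega=(-1,1)$ and $\omega=(-1,0)$. The function $u(t,x)=\max(x,0)^\gamma$ is nonzero, vanishes in $(0,T)\times\omega$, and solves \eqref{eq:S} for $x\ne0$. So case (a) does not extend to $n=1$.

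If $\lambda<0$, then $\gamma>1$. Hence $\partial_xu$ is absolutely continuous, $u/x^2$ is integrable, and \eqref{eq:S} holds in the sense of distributions in all of $Q$. For example, $\lambda=-6$ gives the $C^2$ solution $\max(x,0)^3$. The case $n=1$, $\lambda<0$ must therefore be excluded from \cite[Theorem 1.1]{Ch}. The argument in \cite[Remark 1]{Ch} needs $\Omega$ to remain connected when a small ball around the origin is removed.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}, case \textup{(b)}]
If $\lambda=0$, apply Theorem \ref{thm:V} with $G=\Omega$. Let $0<\lambda<1/4$, so that $1/2<\gamma<1$. We show that $u=0$ without using $\omega$.

Assume that $\|u(t)\|_{L^2(\Omega)}\le1$ for all $t$, and define $u_k$ by \eqref{eq:avg} with $h=N^{-5/4}$. The map $t\mapsto u_{k+1}(t)/x^2$ is continuous into $L^1_{\rm loc}(\Omega)$. So \eqref{eq:lap} holds in $\Omega$ for every $t$, with $V=\lambda/x^2$. That is, $f:=u_{k+1}(t)$ satisfies
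\[
f''+\frac{\lambda}{x^2}f=g,\qquad g:=\frac{\ii}h\big(u_k(t+h)-u_k(t)\big).
\]
Thus $f''\in L^1_{\rm loc}(\Omega)$ and $f\in C^1(\Omega)$. Also $f(0)=0$, because $f/x^2$ is locally integrable. For $x>0$ the equation reads $(x^{2\gamma}(x^{-\gamma}f)')'=x^\gamma g$. Both $x^{-\gamma}f$ and $x^{2\gamma}(x^{-\gamma}f)'=x^\gamma f'-\gamma x^{\gamma-1}f$ tend to zero as $x\to0^+$. Hence
\[
f(x)=x^\gamma\int_0^xy^{-2\gamma}\int_0^y\xi^\gamma g(\xi)\,d\xi\,dy,\qquad x\in\Omega,\ x>0.
\]
The Cauchy--Schwarz inequality gives $|f(x)|\le2x^{3/2}\|g\|_{L^2(\Omega)}$. If $|g(x)|\le Kx^p$ for $x>0$, with $p\ge0$, the same formula gives
\[
|f(x)|\le\frac{Kx^{p+2}}{(p+1+\gamma)(p+2-\gamma)}\le\frac{Kx^{p+2}}{(p+1)(p+2)}.
\]
Using the first bound for $u_1$ and the second for $u_2,\dots,u_N$, we obtain
\[
|u_N(t,x)|\le2\,\big(2N^{5/4}\big)^N\frac{x^{2N-1/2}}{(2N-1)!},\qquad x\in\Omega,\ x>0.
\]
The right-hand side tends to zero locally uniformly as $N\to\infty$. By \eqref{eq:conv}, $u=0$ for $x>0$. The reflection $x\mapsto-x$ gives the same for $x<0$.
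\end{proof}

\section{Conclusion}

For $n\ge2$, uniqueness for \eqref{eq:S} from an arbitrary open set follows from the inequality \eqref{eq:carl} and the recursion \eqref{eq:contr}. Neither Hardy's inequality nor the behavior of the solution at the singularity is used. For the applications to approximate controllability and to an inverse source problem, we refer to \cite[Section 3]{Ch}.

The proof uses only that the potential is independent of time and locally bounded on a connected open set of full measure. It therefore also gives uniqueness for the homogeneous equation in the two situations mentioned at the end of \cite{Ch}. For a singularity on $\partial\Omega$, take $G=\Omega$ in Theorem \ref{thm:V}. For cylindrical and many-body potentials, singular on finitely many subspaces of codimension at least two, take for $G$ the complement of these subspaces in $\Omega$. Time independence is needed for the averages to be solutions, so the argument as given does not cover the time-dependent potentials of \cite{Ta,FLL}.

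\end{document}
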